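\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{\textbf{High dimensional PCA: an elementary proof of consistency for the modified AIC}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the problem of counting the spikes of a covariance matrix when the dimension $p$ is proportional to the sample size $n$. Chakraborty, Mukherjee and Chakrabarti showed that AIC with a modified penalty is strongly consistent when the spikes clear the BBP threshold by a prescribed gap, and weakly consistent with no gap at all. Their proof quotes the almost sure limits of spiked eigenvalues, a central limit theorem for the trace, and an eigenvalue sticking result that rests on edge universality. We give a short proof that quotes none of these. It uses the Mar\v{c}enko--Pastur law, the limit of the norm of a white sample covariance matrix, and a moment inequality for quadratic forms. The estimate at scale $n^{-2/3}$, which is the difficult part, is proved by one second moment computation and needs neither symmetry nor sub-exponential tails. Two cases allowed by the original statements turn out to be false. We give counterexamples to these and prove all the others.
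\end{abstract}

\section{Introduction}

Given $n$ observations on $p$ variables, how many principal components should be kept? In the spiked model of Johnstone \cite{J}, the population eigenvalues satisfy $\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}=\dots=\lambda_p=1$, and the task is to estimate $k$. When $p/n\to c>0$, a spike produces an outlying sample eigenvalue only if it exceeds the BBP threshold $1+\sqrt c$ \cite{BBP,BaikS}.

Bai, Choi and Fujikoshi \cite{BCF} proved that AIC is strongly consistent once $\lambda_k$ passes a level strictly above this threshold. Hu and Zhu \cite{HZ} and Hu et al.\ \cite{HZGZ} lowered the level by changing the constant in the penalty. Chakraborty, Mukherjee and Chakrabarti \cite{CMC} gave a penalty that is strongly consistent for $\lambda_k>1+\sqrt c+\delta$, where $\delta>0$ is arbitrary. Their main result is that letting $\delta=\delta_n$ tend to zero slowly enough gives weak consistency for every $\lambda_k>1+\sqrt c$.

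The proof in \cite{CMC} rests on three imported lemmas: the almost sure limits of the eigenvalues of a spiked matrix \cite{BaikS,BCF}, a central limit theorem from \cite{LHY}, and Proposition 5.8 of \cite{BGM}. The last carries the real difficulty. It places the leading non-spiked eigenvalues within $O_\PP(n^{-2/3})$ of the spectral edge, by showing that they stick to those of a white matrix and then invoking Tracy--Widom universality. Mukherjee's later treatment of the spiked Wigner model \cite{M} takes the corresponding estimate as an input too.

The aim of this paper is a short proof that does without these lemmas. The criterion is shown to be a threshold rule, so only two sample eigenvalues matter, and each needs only a one-sided bound. One bound comes from a $k\times k$ matrix. The other reduces by interlacing to an upper bound for a white matrix, which we prove directly. No local law, rigidity estimate, path counting or comparison with Gaussian matrices is involved.

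The paper proceeds as follows. Section \ref{sec:setup} fixes the model, lists the facts we quote and describes related work. Section \ref{sec:main} explains the argument and states the theorems. Section \ref{sec:sharp} treats the two cases in which the statements of \cite{CMC} need correction. All proofs are in the Appendix.

\section{Problem setup and related literature}\label{sec:setup}

Let $(x_{ij})_{i,j\ge1}$ be i.i.d.\ real random variables with mean $0$, variance $1$ and finite fourth moment. Let $X$ be the upper left $p\times n$ block of this array, with columns $x_1,\dots,x_n$. The observations are $y_j=\Sigma^{1/2}x_j$. We assume that
\begin{equation}
c_n:=p/n\to c\in(0,\infty),\tag{C1}\label{C1}
\end{equation}
and that, for a fixed $k$,
\begin{equation}
\Sigma=\begin{pmatrix}\Sigma_k&0\\0&I_{p-k}\end{pmatrix},
\quad\text{where $\Sigma_k$ has eigenvalues }\lambda_1\ge\dots\ge\lambda_k>1.\tag{C2}\label{C2}
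\end{equation}
The block $\Sigma_k$ may vary with $n$ provided $\lambda_1$ is bounded. In that case $\lambda_k>x$ means $\liminf\lambda_k>x$, and $\lambda_k<x$ means $\limsup\lambda_k<x$. For $k=0$, lower bounds on $\lambda_k$ are void.

Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $S=n^{-1}\sum_jy_jy_j^T$. (The divisor $n-1$ gives the same estimators.) Put
\[
W=\frac{XX^T}{n},\qquad h(x)=x-1-\log x,\qquad \psi_c(x)=x+\frac{cx}{x-1},
\]
and $b=(1+\sqrt c)^2$, $b_n=(1+\sqrt{c_n})^2$. On $[1+\sqrt c,\infty)$ the function $\psi_c$ increases strictly from the value $b$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsection{Basic results from Random Matrix Theory}

The consistency proofs quote three textbook facts, all found in \cite{BS}. None involves spikes or the scale $n^{-2/3}$.

\begin{itemize}
\item[(R1)] (Yin, Bai and Krishnaiah \cite{YBK}.) Almost surely $\|W\|\to b$.
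\item[(R2)] (Mar\v{c}enko--Pastur law.) Almost surely the empirical spectral distribution of the $n\times n$ matrix $X^TX/n$ converges weakly to a law $\nu_c$ on $[0,b]$, which satisfies
\[
\int\frac{d\nu_c(x)}{\psi_c(\lambda)-x}=\frac1\lambda\qquad(\lambda>1+\sqrt c).
\]
\item[(R3)] (\cite[Lemma B.26]{BS}.) Let $r\ge2$, and let $w$ have i.i.d.\ real entries with mean $0$, variance $1$ and finite moment of order $2r$. For every deterministic complex matrix $H$,
\[
\E|w^THw-\tr H|^r\le C\|H\|_F^r,
\]
where $C$ depends only on $r$ and that moment.
\end{itemize}

\subsection{The modified AIC criteria}

The four criteria of \cite{CMC} can be written as one. Set
\[
(m,\gamma_n)=(p,1)\ \text{ if }c\le1,\qquad (m,\gamma_n)=(n-1,c_n)\ \text{ if }c>1,
\]
and $\gamma=\lim\gamma_n=\max(1,c)$. Given a real sequence $\delta_n\to\delta\ge0$, define
\begin{equation}\label{tn}
t_n=\psi_{c_n}(1+\sqrt{c_n}+\delta_n)=b_n+\frac{\delta_n^2}{\sqrt{c_n}+\delta_n}.
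\end{equation}
With $\bar l_j=(l_{j+1}+\dots+l_m)/(m-j)$, the score of the model with $j$ spikes is
\[
A_j=\sum_{i\le j}\log l_i+(m-j)\log\bar l_j-\gamma_n\,h\Big(\frac{t_n}{\gamma_n}\Big)\frac{(m-j-1)(m-j+2)}{2p}.
\]
The estimator $\hat k$ minimises $A_j$ over $0\le j<q$, where $q>k$ is the number of candidate models. Up to a positive factor and terms free of $j$, a constant sequence $\delta_n=\delta$ gives the criteria $\mathrm{AIC}^*$ and $\tilde A^*$ of \cite{CMC}, while $\delta_n\to0$ gives $\mathrm{AIC}^{**}$ and $\tilde A^{**}$.

The zero gap results, Theorems 3.3 ($c\le1$) and 3.4 ($c>1$) of \cite{CMC}, take $q$ fixed, assume a symmetric law with sub-exponential tails, and require
\begin{equation}
n^{2/3}\{h(t_n/\gamma_n)-h(b/\gamma)\}\to\infty.\tag{C3}\label{C3}
\end{equation}
Theorem 3.4 also assumes $c_n=c+O(n^{-2/3})$.

\subsection{Earlier work on the tools}

The increment formula for $A_j$ is from \cite{BCF}, and Nadler \cite{N} had already related overestimation by AIC to the largest noise eigenvalue. Locating outliers through a $k\times k$ matrix is the standard method of \cite{P,BY,BN}.

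Our edge estimate is a stripped-down form of arguments developed for local laws. Descending towards the real axis by continuity is standard there; see \cite{ESYY}. Cacciapuoti, Maltsev and Schlein \cite{CMS} bound the extreme eigenvalues of Wigner matrices without logarithmic loss, and observe that outside the spectrum one can control the imaginary part of the Stieltjes transform alone. G\"otze, Naumov and Tikhomirov \cite{GNT} estimate moments by leaving out one row, and Lee and Schnelli \cite{LS} estimate moments of the self-consistent polynomial recursively. The recent preprint \cite[Lemma 5.1]{TWA} obtains upper tightness for more general covariance matrices from a fourth moment bound on a grid of mesh $n^{-2/3}$, after the eigenvalue has been localised by a separate estimate. What we add is that, in the present setting, one second moment suffices, with no prior localisation beyond (R1).

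\section{Main ideas and results}\label{sec:main}

The argument has three parts.

First, $A_{i-1}-A_i$ has the sign of $l_i-t_n$, except in a window of width $O_\PP(q/n)$ (Lemma \ref{lem:threshold}). Thus $\hat k=k$ as soon as $l_k$ lies above this window and $l_{k+1}$ lies below it.

Second, $l_{k+1}\le\|W\|$ by interlacing, and the law of inertia shows that $l_k$ eventually exceeds $\psi_c(\lambda)$ when $\lambda_k>\lambda>1+\sqrt c$ (Lemma \ref{lem:spike}). These two parts already give strong consistency.

Third, $\|W\|\le b_n+O_\PP(n^{-2/3})$ (Lemma \ref{lem:edge}). The normalised trace $s$ of the resolvent of $W$ nearly solves a quadratic equation $P(s)=0$. To the right of $b_n$ both roots are nearly real, so we never have to decide which one $s$ is near. An eigenvalue close to $b_n+Kn^{-2/3}$ pushes $s$ off the real axis and forces $|P(s)|^2$ to be at least of order $Kn^{-4/3}$. Leaving out one column shows that, off a negligible event, $|P(s)|^2$ has mean $O(K^{-1/4}n^{-4/3})$. The ratio $K^{-5/4}$ is summable over integers $K$.

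\subsection{Strong consistency}

The following covers Theorems 3.1 and 3.2 of \cite{CMC}, apart from the case of equality treated in Proposition \ref{prop:boundary}.

\begin{theorem}\label{thm:strong}
Assume \eqref{C1}, \eqref{C2} and $k<q=o(p)$, and let $\delta_n=\delta>0$.
\begin{itemize}
\item[(i)] If $k\ge1$ and $\lambda_k<1+\sqrt c+\delta$, then almost surely $\hat k\ne k$ for all large $n$.
\item[(ii)] If $\lambda_k>1+\sqrt c+\delta$, then almost surely $\hat k=k$ for all large $n$.
\end{itemize}
\end{theorem}

\subsection{Weak consistency}

\begin{theorem}\label{thm:weak}
Assume \eqref{C1}, \eqref{C2} and $k<q=O(n^{1/3})$, and suppose that $x_{11}$ has finite moments of all orders. Let $\lambda_k>1+\sqrt c$ and $\delta_n\to0$. Then $\PP(\hat k=k)\to1$ under any one of the following conditions:
\begin{itemize}
\item[(i)] $n^{2/3}\delta_n^2\to\infty$;
\item[(ii)] $c>1$, $c_n=c+O(n^{-2/3})$, and \eqref{C3} holds;
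\item[(iii)] $c\le1$, $\limsup n^{2/3}(c_n-c)<\infty$, and \eqref{C3} holds.
\end{itemize}
\end{theorem}

Condition (i) asks nothing about the speed at which $c_n\to c$. Part (ii) is Theorem 3.4 of \cite{CMC}, under weaker assumptions on $q$ and on the entries. Part (iii) is their Theorem 3.3 for every sequence $p(n)$ for which that theorem is true, as we explain next.

\section{Sharpness of the hypotheses}\label{sec:sharp}

Nothing in this section is needed for the two theorems.

\subsection{The choice of \texorpdfstring{$\delta_n$}{delta}}

\begin{proposition}\label{prop:rate}
Assume \eqref{C1} and \eqref{C2} with Gaussian entries, and fix $q\ge k+2$.
\begin{itemize}
\item[(i)] If $\delta_n\to0$ and $\liminf n^{2/3}\delta_n^2<\infty$, then $\PP(\hat k=k)\not\to1$.
\item[(ii)] If $c\le1$ and $\limsup n^{2/3}(c_n-c)=\infty$, then some $\delta_n\to0$ satisfies \eqref{C3} and yet $\PP(\hat k=k)\not\to1$.
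\end{itemize}
\end{proposition}

So the restriction on $c_n$ in Theorem \ref{thm:weak}(iii), which is missing from \cite[Theorem 3.3]{CMC}, cannot be weakened. A concrete counterexample is $p=\lfloor n/2+\sqrt n\rfloor$ with $\delta_n=1/n$. Part (i) also shows that the choice $\delta=0$, left open in \cite[Section 4.4]{CMC}, is inconsistent.

\subsection{The boundary case}

Theorems 3.1(i) and 3.2(i) of \cite{CMC} also assert inconsistency when $\lambda_k=1+\sqrt c+\delta$, although the proof given there treats only strict inequality. At equality the hypotheses do not determine the outcome.

\begin{proposition}\label{prop:boundary}
Fix $\delta_n=\delta>0$, $q>k\ge1$, and $\Sigma_k$ with $\lambda_k=1+\sqrt c+\delta$. There is a sequence $p(n)$ satisfying \eqref{C1} for which $\PP(\hat k=k)\to1$, and another for which $\PP(\hat k=k)\to0$.
\end{proposition}

\section{Conclusion}

The modified AIC counts, up to a small error, the sample eigenvalues above $t_n$. Its consistency therefore comes down to a first order lower bound on $l_k$ and an upper bound on the norm of a white matrix, and both have short direct proofs. At zero gap the condition $|\delta_n|\gg n^{-1/3}$ is sufficient, and for Gaussian data it is necessary.

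\section{Appendix}

\subsection{Preparatory lemmas}

Conditions \eqref{C1} and \eqref{C2} are in force throughout.

\begin{lemma}\label{lem:threshold}
Let $q=o(p)$ and $\varepsilon_n=q/n+|p^{-1}\tr S-1|$. Then $\varepsilon_n\to0$ almost surely and $\varepsilon_n=O_\PP(q/n)$. There is a constant $C$ such that almost surely, for all large $n$ and all $1\le i<q$,
\[
A_{i-1}-A_i\ \text{ has the sign of }\ l_i-t_n\quad\text{whenever }|l_i-t_n|>C\varepsilon_n.
\]
\end{lemma}

\begin{proof}
The variable $\tr S=n^{-1}\sum_jx_j^T\Sigma x_j$ has mean $p+O(1)$ and, by (R3), variance $O(1)$. Hence $\E(p^{-1}\tr S-1)^2=O(n^{-2})$, which is summable and gives both claims about $\varepsilon_n$.

By (R1), $l_1\le\|\Sigma\|\|W\|$ is eventually bounded by a constant. The sum defining $\bar l_i$ omits at most $q$ nonzero eigenvalues, so $\bar l_i=\gamma_n+O(\varepsilon_n)$ uniformly in $i<q$. In particular $l_i\ge\bar l_i>0$. Put $r=l_i/\bar l_i\ge1$, $\tau=t_n/\gamma_n$ and $N=m-i+1$. Since $\bar l_{i-1}/\bar l_i=1+(r-1)/N$ and $r$ is bounded,
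\[
A_{i-1}-A_i=N\log\Big(1+\frac{r-1}N\Big)-\log r-\frac{\gamma_nN}p\,h(\tau)=h(r)-h(\tau)+O(q/n).
\]
As $b>\gamma$, the number $\tau$ tends to a limit greater than $1$. By convexity, the chord of $h$ between $\tau$ and $r\ge1$ has slope at least $h(\tau)/(\tau-1)$, which is bounded away from zero. Finally, $r-\tau=(l_i-t_n)/\gamma_n+O(\varepsilon_n)$.
\end{proof}

\begin{lemma}\label{lem:spike}
We have $l_{k+1}\le\|W\|$. Moreover, let $k\ge1$ and fix $\lambda>1+\sqrt c$. Almost surely, for all large $n$,
\[
l_k>\psi_c(\lambda)\ \text{ if }\lambda_k>\lambda,\qquad l_k\le\psi_c(\lambda)\ \text{ if }\lambda_k<\lambda.
\]
\end{lemma}

\begin{proof}
Let $U$ consist of the first $k$ rows of $X/\sqrt n$, and $Z$ of the others. The nonzero eigenvalues of $S$ are those of
\[
B=U^T\Sigma_kU+Z^TZ.
\]
The first summand has rank at most $k$, so $l_{k+1}\le\|Z\|^2\le\|W\|$.

Let $t=\psi_c(\lambda)>b$. By (R1) and (R2) applied to $Z$, the matrix $R=(t-Z^TZ)^{-1}$ is eventually positive definite with bounded norm, and $n^{-1}\tr R\to1/\lambda$. We claim that
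\begin{equation}\label{URU}
URU^T\to\lambda^{-1}I_k\quad\text{almost surely.}
\end{equation}
By polarisation, it suffices to show $n^{-1}(w^TRw-\tr R)\to0$ when $w^T$ is one of the first $k$ rows of $X$, or the sum of two of them divided by $\sqrt2$. Condition on the other rows of the array. If the entries of $w$ are bounded, (R3) gives a fourth moment of order $n^{-2}$, and Borel--Cantelli applies. In general, replace each entry $w_i$ by $f(w_i)$, where $f$ is bounded and $f(w_i)$ has mean $0$, variance $1$ and $L^2$ distance at most $\epsilon$ from $w_i$. By the strong law of large numbers, this changes $n^{-1}w^TRw$ by $O(\epsilon)$ for large $n$. Letting $\epsilon\to0$ proves \eqref{URU}.

Now $R^{1/2}(B-t)R^{1/2}=R^{1/2}U^T\Sigma_kUR^{1/2}-I$. By Sylvester's law of inertia, $l_k>t$ if and only if the least eigenvalue of the $k\times k$ matrix $\Sigma_k^{1/2}URU^T\Sigma_k^{1/2}$ exceeds $1$. By \eqref{URU}, that eigenvalue is $\lambda_k/\lambda+o(1)$.
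\end{proof}

\begin{lemma}\label{lem:edge}
If $x_{11}$ has finite moments of all orders, then
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\PP\big(\|W\|>b_n+Ln^{-2/3}\big)=0.
\]
\end{lemma}

\begin{proof}
Put $\eta=n^{-2/3}$, so that $1/(n\eta)=\sqrt\eta$. Fix an integer $1\le K\le1/\eta$ and let $u=b_n+K\eta$. Below, $n$ is large and $\lesssim$ hides constants independent of $n$ and $K$. We show that, for $K$ larger than a constant,
\begin{equation}\label{goal}
\PP\big(W\text{ has an eigenvalue in }[u,u+\eta]\big)\lesssim K^{-5/4}.
\end{equation}
The lemma follows by summing over $L\le K\le1/\eta$, since $\PP(\|W\|>b_n+1)\to0$ by (R1).

\medskip\noindent\textbf{Step 1: the quadratic.}
Let $z=u+iv$ with $\eta\le v\le2c_n$. Write $w_j=x_j/\sqrt n$ and
\[
G=(z-W)^{-1},\quad G_j=(z-W+w_jw_j^T)^{-1},\quad s=\frac{\tr G}n,\quad s_j=\frac{\tr G_j}n,
\]
\[
\xi_j=w_j^TG_jw_j-s_j,\qquad d_j=s-s_j,\qquad \beta_j=\frac1{1-w_j^TG_jw_j}=\frac1{1-s_j-\xi_j}.
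\]
The Sherman--Morrison formula $G=G_j+\beta_jG_jw_jw_j^TG_j$ gives $\beta_j=1+w_j^TGw_j$. Since $\sum_jw_j^TGw_j=\tr GW=z\tr G-p$, the average of the $\beta_j$ is $1-c_n+zs$. Averaging the identity $(1-s)\beta_j-1=\beta_j(\xi_j-d_j)$ therefore yields
\begin{equation}\label{quad}
P(s)=\frac1n\sum_{j=1}^n\beta_j(\xi_j-d_j),\qquad\text{where }P(\zeta)=(1-\zeta)(1-c_n+z\zeta)-1.
\end{equation}
We measure the errors by $\Psi_j=\|G_j\|_F/n$ and $V_j=\|G_jw_j\|^2/n$. We have $d_j=\beta_jw_j^TG_j^2w_j/n$ and $\im G_j=-vG_j^*G_j$. The latter gives $|\beta_j|^{-1}\ge|\im w_j^TG_jw_j|=nvV_j$, so
\begin{equation}\label{ward}
|d_j|\le|\beta_j|V_j\le\frac1{nv},\qquad \Psi_j^2=\frac{|\im s_j|}{nv}.
\end{equation}
Let $\E_j$ denote expectation over column $j$. Applying (R3) to $G_j$ and to $G_j^*G_j$ gives, for each fixed $r\ge2$,
\begin{equation}\label{mom}
\E_j\xi_j=0,\qquad \E_j|\xi_j|^r\lesssim\Psi_j^r,\qquad \E_jV_j^2\lesssim\Psi_j^4.
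\end{equation}

\medskip\noindent\textbf{Step 2: a crude bound.}
The coefficients of $P$ are bounded, the leading one has modulus $|z|\ge1$, and $P(1)=-1$. So there is a constant $\rho\in(0,1/2)$ such that
\begin{equation}\label{ann}
|P(\zeta)|\le1/2\quad\Longrightarrow\quad 2\rho\le|1-\zeta|\le1/(2\rho).
\end{equation}
Let $D$ be the larger annulus $\{\rho\le|1-\zeta|\le1/\rho\}$. Divide $[\eta,2c_n]$ into $n^2$ equal parts. Let $\Omega$ be the event that $|\xi_j|\le n^{1/12}\Psi_j$ for every $j$ at every division point $v$, endpoints included. This event is invariant under permutations of the columns, and $\PP(\Omega^c)\lesssim n^{-4}$ by \eqref{mom} with $r=84$.

On $\Omega$, descend through the division points. At $v=2c_n$ we have $|s|\le1/2$, so $s\in D$. Whenever $s\in D$, \eqref{ward} gives $|d_j|\le n^{-1/3}$ and $\Psi_j\lesssim n^{-1/6}$. Then $|\xi_j|\lesssim n^{-1/12}$, hence $|\beta_j|\lesssim1$, and $|P(s)|\lesssim n^{-1/12}$ by \eqref{quad}. Thus $s$ lies in the smaller annulus \eqref{ann}. Since $|\partial_vs|\le c_nn^{4/3}$, it is still in $D$ at the next point. From now on take $v=\eta$. We have shown that
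\begin{equation}\label{crude}
s\in D,\qquad s_1\in D,\qquad|\beta_1|\lesssim1\qquad\text{on }\Omega.
\end{equation}

\medskip\noindent\textbf{Step 3: both roots are nearly real.}
For $\zeta\in D$,
\begin{equation}\label{key}
|\im\zeta|\,\big(|P'(\zeta)|+\sqrt{K\eta}\big)\lesssim\eta+|P(\zeta)|.
\end{equation}
Indeed, replacing $z$ by $u$ changes $P$ and $P'$ by $O(\eta)$ on $D$. The resulting real quadratic $P_0$ has discriminant $(u-b_n)(u-(1-\sqrt{c_n})^2)\gtrsim K\eta$. So $P_0(\zeta)=-u(\zeta-\zeta_+)(\zeta-\zeta_-)$ with real roots satisfying $|\zeta_+-\zeta_-|\gtrsim\sqrt{K\eta}$. The smaller of the distances $|\zeta-\zeta_\pm|$ is at least $|\im\zeta|$. The larger is at least $|\zeta_+-\zeta_-|/2$ and at least $|P_0'(\zeta)|/(2u)$. This proves \eqref{key}.

\medskip\noindent\textbf{Step 4: the second moment.}
Drop the index $1$ from $\xi_1,d_1,\beta_1,\Psi_1,V_1$, and put
\[
T=\eta+|P(s_1)|,\qquad M=|P'(s_1)|+\sqrt{K\eta},\qquad \Omega_1=\{s_1\in D\}\supset\Omega.
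\]
These, like $\Psi$, do not depend on the first column. Since $\Psi^2=\sqrt\eta\,|\im s_1|$, \eqref{key} gives
\begin{equation}\label{psi}
M\Psi^2\lesssim\sqrt\eta\,T,\qquad \Psi^2\lesssim K^{-1/2}T\lesssim1\qquad\text{on }\Omega_1.
\end{equation}
On $\Omega$ we have $|d|\lesssim V$ and $|d|\le\sqrt\eta\le M$, by \eqref{ward} and \eqref{crude}. Together with $\beta=(1+\beta\xi)/(1-s_1)$, these give
\begin{equation}\label{exp}
|P(s)-P(s_1)|=|P'(s_1)d-zd^2|\lesssim MV,\qquad \beta(\xi-d)=\frac{\xi}{1-s_1}+O(|\xi|^2+V).
\end{equation}
Let $\varphi=\E[|P(s)|^2;\Omega]$ and $\theta=\E[T^2;\Omega_1]$, both of which are finite. By \eqref{quad}, exchangeability of the columns, and \eqref{exp},
\begin{align*}
\varphi&=\E\big[\beta(\xi-d)\overline{P(s)};\Omega\big]\\
&=\E\Big[\frac{\xi\,\overline{P(s_1)}}{1-s_1};\Omega\Big]
+O\Big(\E\big[(|\xi|^2+V)T+(|\xi|+V)MV;\Omega_1\big]\Big).
\end{align*}
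The first expectation would vanish if taken over $\Omega_1$, because $\E_1\xi=0$. By Cauchy--Schwarz it is therefore $O(\PP(\Omega^c)^{1/2})=O(n^{-2})$. In the second, integrate out the first column. By \eqref{mom}, \eqref{psi} and $\eta\le T$, the result is at most a constant times
\[
\Psi^2T+M\Psi^3\lesssim K^{-1/2}T^2+K^{-1/4}\sqrt\eta\,T^{3/2}\lesssim K^{-1/4}T^2.
\]
Hence $\varphi\lesssim K^{-1/4}\theta+n^{-2}$. In the other direction, $T$ is bounded on $\Omega_1$, so \eqref{exp}, \eqref{mom} and \eqref{psi} give
\[
\theta\lesssim\PP(\Omega^c)+\eta^2+\varphi+\E[M^2V^2;\Omega_1]\lesssim\eta^2+\varphi+\eta\theta.
\]
Thus $\theta\lesssim\eta^2+\varphi$. As $n^{-2}\le K^{-1/4}\eta^2$, we obtain $\varphi\lesssim K^{-1/4}(\eta^2+\varphi)$. For $K$ larger than a constant, this means
\begin{equation}\label{second}
\E[|P(s)|^2;\Omega]\lesssim K^{-1/4}\eta^2.
\end{equation}

Finally, all eigenvalues contribute to $\im s$ with the same sign, so an eigenvalue in $[u,u+\eta]$ forces $|\im s|\ge1/(2n\eta)=\sqrt\eta/2$. On $\Omega$, \eqref{key} then gives $\eta+|P(s)|\gtrsim\sqrt K\eta$, and so $|P(s)|^2\gtrsim K\eta^2$ for $K$ larger than a constant. Markov's inequality and \eqref{second} bound the probability in \eqref{goal} by $O(K^{-5/4}+n^{-4})=O(K^{-5/4})$.
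\end{proof}

\subsection{Proof of weak consistency}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Assume (i). By \eqref{tn}, $t_n\to b$ and $n^{2/3}(t_n-b_n)\to\infty$. Also $\varepsilon_n=O_\PP(n^{-2/3})$. Lemmas \ref{lem:spike} and \ref{lem:edge} show that, with probability tending to one,
\[
l_{k+1}\le\|W\|<t_n-C\varepsilon_n.
\]
If $k\ge1$, fix $\lambda$ with $1+\sqrt c<\lambda<\lambda_k$. As $\psi_c(\lambda)>b$, Lemma \ref{lem:spike} gives, with probability tending to one,
\[
l_k>\psi_c(\lambda)>t_n+C\varepsilon_n.
\]
Lemma \ref{lem:threshold} then yields $A_0>\dots>A_k<\dots<A_{q-1}$, that is, $\hat k=k$.

It remains to see that (ii) and (iii) each imply (i). Write
\begin{equation}\label{split}
h(t_n/\gamma_n)-h(b/\gamma)=\{h(t_n/\gamma_n)-h(b_n/\gamma_n)\}+\{h(b_n/\gamma_n)-h(b/\gamma)\}.
\end{equation}
By \eqref{tn}, the first bracket lies between two positive multiples of $\delta_n^2$. The second is $O(|c_n-c|)$, and for $c\le1$ it lies between two positive multiples of $c_n-c$. Under (ii) or (iii) it is thus bounded above by a constant times $n^{-2/3}$, and \eqref{C3} forces $n^{2/3}\delta_n^2\to\infty$.
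\end{proof}

\subsection{Proof of strong consistency}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
Here $t_n\to t:=\psi_c(1+\sqrt c+\delta)>b$. Almost surely $\varepsilon_n\to0$, and $\limsup l_{k+1}\le b<t$ by Lemma \ref{lem:spike} and (R1). If $k\ge1$, apply Lemma \ref{lem:spike} with some $\lambda>1+\sqrt c$ strictly between $\lambda_k$ and $1+\sqrt c+\delta$.

In case (i), $\limsup l_k\le\psi_c(\lambda)<t$, so Lemma \ref{lem:threshold} gives $A_{k-1}<A_k$ eventually. In case (ii), $\liminf l_k\ge\psi_c(\lambda)>t$, so it gives $A_0>\dots>A_k<\dots<A_{q-1}$ eventually.
\end{proof}

\subsection{Proofs for Section \ref{sec:sharp}}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
(i) In the notation of Lemma \ref{lem:spike}, $B-Z^TZ$ is positive semidefinite, so $l_{k+1}$ is at least the $(k+1)$th largest eigenvalue $\mu$ of $Z^TZ$. For Gaussian entries, \cite[Theorem 1.4]{RRV} states that $n^{2/3}(\mu-b_n)$ converges in law to a positive multiple of $-\Lambda_k$. (The centring used there differs from $b_n$ by $O(1/n)$.) Here $\Lambda_k$ is the $(k+1)$th lowest eigenvalue of the stochastic Airy operator $-d^2/dx^2+x+2\omega(x)$ on the half-line, with $\omega$ a white noise.

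The Rayleigh quotients of $k+1$ smooth functions with disjoint compact supports are independent nondegenerate Gaussian variables, and by the min--max principle $\Lambda_k$ is at most their maximum. Hence $\PP(\Lambda_k<-L)>0$ for every $L$. Along a subsequence on which $n^{2/3}\delta_n^2$ is bounded, the event $l_{k+1}>t_n+n^{-2/3}$ therefore has probability bounded away from zero. Since $\varepsilon_n=O_\PP(1/n)$, Lemma \ref{lem:threshold} shows that the same is true of the event $A_{k+1}<A_k$.

(ii) Take $\delta_n=1/n$ along a subsequence on which $n^{2/3}(c_n-c)\to\infty$, and $\delta_n=(n^{-2/3}+|c_n-c|)^{1/4}$ elsewhere. Then \eqref{C3} holds by \eqref{split}, and part (i) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:boundary}]
Let $c^{(r)}$ increase strictly to $c$, with $c^{(r)}>1$ if $c>1$. For $p=\lfloor c^{(r)}n\rfloor$, Theorem \ref{thm:strong}(ii) provides $N_r$ such that $\PP(\hat k=k)>1-1/r$ for all $n\ge N_r$. Take the $N_r$ strictly increasing, and use this value of $p$ for $N_r\le n<N_{r+1}$. Then $p/n\to c$ and $\PP(\hat k=k)\to1$.

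The second sequence is built in the same way from Theorem \ref{thm:strong}(i), with $c^{(r)}$ decreasing strictly to $c$. If $c=1$ we keep $(m,\gamma_n)=(p,1)$, which is legitimate because the proof for that choice never uses $c\le1$.
\end{proof}

\end{document}
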